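# TRACIAL MINIMIZER EXTRACTION HAS A SHARP FLATNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how nearly flat a tracial Hankel matrix has to be for trace optimization over the noncommutative polydisc. Flatness of a feasible Hankel matrix $K$ of order $d+1$ is measured by a relative defect $\varepsilon(K)$, taken in the scalar product of $K$. If the number of variables is fixed and $\varepsilon(K)=o(d^{-2})$, then compressions of the Gelfand-Naimark-Segal (GNS) tuple asymptotically reproduce every fixed moment of $K$. This rate is optimal, whatever extraction method is used. For one fixed polynomial there are feasible matrices with $\varepsilon(K)=O(d^{-2})$ whose objective value stays a constant below the infimum over matrices of all sizes. The examples use the geometry of hyperbolic groups and recent results of Alekseev, Liu and Thom.

*Key words and phrases.* polynomial optimization, Hankel matrix, flat extension, GNS construction, trace, almost commuting matrices, hyperlinear group.

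## 1. Introduction

The basic problem of tracial optimization asks, for a symmetric noncommutative (nc) polynomial $f$ in $g$ variables, for

$$\operatorname{Tr}_{\min}(f)=\inf\{\operatorname{Tr}f(A): A_1,\dots,A_g\text{ real symmetric matrices of equal size},\ \|A_j\|\le1\}. \tag{1.1}$$

Here $\operatorname{Tr}$ is the normalized trace. The semidefinite relaxations of (1.1) range over tracial Hankel matrices [BKP16]. Such a matrix $K$ of order $d+1$ is *flat* if its submatrix $H$ of order $d$ has the same rank. Its moments are then a convex combination of matrix traces, and the GNS construction finds the matrices [BK12].

Klep, Povh and Volčič [KPV18] studied what remains when flatness is only approximate. Their estimates for eigenvalue optimization can be read off from $K$ alone. For instance, the GNS tuple violates a quadratic constraint by at most a multiple of $\|K-K^\flat\|/\sigma_{\min}(H)$, uniformly in the order and the rank [KPV18, Theorem 4.9]. Their tracial estimate [KPV18, Proposition 5.1] is conditional: it assumes irreducibility and an exactly flat tracial matrix near $K$. We ask how far the tracial theory can go without these hypotheses.

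The question is related to almost commuting matrices, because the left and right GNS operators of an almost flat $K$ almost commute. Ozawa [Oza13] showed that almost commuting matrices approximate all commuting operator correlations. By [JNVWY20] they therefore cannot be rounded to tensor products uniformly in the dimension. The rounding scheme of Coudron and Vidick [CV15] reaches such correlations with commutators $\varepsilon$ in dimension $\exp O(\varepsilon^{-2})$. In the other direction, Xu, Renou and Klep [XRK25] correct almost commuting $n\times n$ tuples in operator norm. Their error is $\operatorname{poly}(n)\,\varepsilon$, under quantitative hypotheses on the generators. We approximate only moments, and find that the critical quantity in the tracial setting is $\varepsilon\log^2n$.

### 1.1. Contributions

We work with the *relative flatness defect* $\varepsilon(K)$ of Subsection 2.2. It is at most $\|K-K^\flat\|/\sigma_{\min}(H)$ and can replace this quotient in [KPV18, Theorem 4.9].

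(i) Theorem 3.3 extracts compressions of the GNS tuple from any feasible $K$. A convex combination of their traces reproduces each moment of degree $m\le 2d+1$ with error $O_{g,m}\big((\varepsilon(K)(1+\log\operatorname{rk}H)^2)^{1/5}\big)$.

(ii) Theorem 5.3, our main result, is the matching lower bound. There is a polynomial $f$ with $\operatorname{Tr}_{\min}(f)\ge1$ that has value $\le0$ on feasible matrices with $\varepsilon(K)\le c/d^2$, for all large $d$. Here $c>0$ is arbitrary and the number of variables depends only on $c$. The proof uses [ALT26].

(iii) Hence flatness tolerances $\varepsilon_d$ are asymptotically sound for all problems (1.1) if and only if $d^2\varepsilon_d\to0$ (Corollary 5.4). Corollary 5.5 gives the corresponding dimension $\exp\Theta(\varepsilon^{-1/2})$ for almost commuting tuples that agree on a vector.

(iv) Example 5.6 is independent of [ALT26]. It shows that compressions of the GNS tuple fail at the same threshold for an explicit quadratic objective.

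## 2. Preliminaries

This section fixes notation and introduces the flatness defect. We write $\operatorname{tr}$ for the unnormalized trace, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1. Tracial Hankel matrices

Let $\mathbb R\langle\boldsymbol x\rangle_d$ denote the nc polynomials of degree at most $d$ in symmetric variables $x_1,\dots,x_g$. Let $d\ge1$. A **tracial Hankel matrix of order** $d+1$ is a matrix $K=(\varphi_K(u^\intercal v))$ indexed by words of length at most $d+1$. Here $\varphi_K$ is a linear functional on $\mathbb R\langle\boldsymbol x\rangle_{2d+2}$ that is invariant under reversal and cyclic permutation of words.

We call $K$ **feasible** if it is positive semidefinite (psd), $\varphi_K(1)=1$, and

$$\varphi_K\big(p^\intercal(1-x_j^2)p\big)\ge0\qquad\text{for all } j \text{ and } p\in\mathbb R\langle\boldsymbol x\rangle_d. \tag{2.1}$$

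Let $K$ be feasible, with submatrix $H$ of order $d$. The form $\langle[p],[q]\rangle=\varphi_K(q^\intercal p)$ defines Hilbert spaces

$$\mathcal H=\mathbb R\langle\boldsymbol x\rangle_d/\ker H\ \subseteq\ \mathcal K=\mathbb R\langle\boldsymbol x\rangle_{d+1}/\ker K .$$

Let $\pi$ be the orthogonal projection onto $\mathcal H$. By (2.1), $[p]\mapsto[x_jp]$ is a well-defined contraction $\mathcal H\to\mathcal K$. The **GNS operators** $\mathcal X_j^K[p]=\pi[x_jp]$ are symmetric contractions on $\mathcal H$, and

$$\langle f(\mathcal X^K)[1],[1]\rangle=\varphi_K(f)\qquad\text{for }\deg f\le2d+1. \tag{2.2}$$

### 2.2. The flatness defect

The **relative flatness defect** $\varepsilon(K)$ is the least $\varepsilon\ge0$ such that

$$\operatorname{dist}([x_jp],\mathcal H)^2\le\varepsilon\,\|[p]\|^2\qquad\text{for all } j \text{ and } p\in\mathbb R\langle\boldsymbol x\rangle_d .$$

It vanishes exactly when $K$ is flat.

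In the notation of [KPV18], $K-K^\flat$ is the Schur complement of $H$ in $K$, padded with zeros. Its quadratic form is $q\mapsto\operatorname{dist}([q],\mathcal H)^2$. Choosing representatives $p$ orthogonal to $\ker H$ gives

$$\varepsilon(K)\le\|K-K^\flat\|/\sigma_{\min}(H), \tag{2.3}$$

where $\sigma_{\min}(H)$ is the least positive eigenvalue. Moreover, $\langle\mathcal X^K_i\mathcal X^K_j[p],[p]\rangle$ differs from $\varphi_K(p^\intercal x_ix_jp)$ by at most $\varepsilon(K)\|[p]\|^2$. Thus $\varepsilon(K)$ controls quadratic constraints independently of $d$.

**Lemma 2.1.** *The operators $\mathcal R_j[p]=\pi[px_j]$ are symmetric contractions on $\mathcal H$. They satisfy*

$$\mathcal R_j[1]=\mathcal X^K_j[1],\qquad \mathcal R_j^2[1]=(\mathcal X_j^K)^2[1],\qquad \|[\mathcal X^K_i,\mathcal R_j]\|\le2\varepsilon(K).$$

*Proof.* By traciality, $J[p]=[p^\intercal]$ is an isometric involution of $\mathcal K$ preserving $\mathcal H$, and $\mathcal R_j=J\mathcal X_j^KJ$. Both sides of the first identity equal $[x_j]$, and both sides of the second equal $\pi[x_j^2]$.

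Traciality also gives $\langle[px_j],[x_iq]\rangle=\langle[x_ip],[qx_j]\rangle$. Hence

$$\langle[\mathcal X^K_i,\mathcal R_j][p],[q]\rangle=\langle\pi^\perp[x_ip],\pi^\perp[qx_j]\rangle-\langle\pi^\perp[px_j],\pi^\perp[x_iq]\rangle .$$

Each term has modulus at most $\varepsilon(K)\|[p]\|\|[q]\|$. □

## 3. Extraction below the threshold

In this section a heat flow spreads out the vector $[1]$, and we compress the GNS tuple to spectral subspaces of the resulting density matrix. The first lemma is a form of Connes' spectral cutting argument [Con76]; see also [Vid22]. The use of entropy in the second is modeled on random walks on groups [KV83].

**Lemma 3.1.** *Let $X_1,\dots,X_g$ be self-adjoint contractions on $\mathbb R^n$ or $\mathbb C^n$. Let $\rho$ be psd with $\operatorname{tr}\rho=1$, and suppose $\|[X_j,\rho^{1/2}]\|_F\le\theta$ for all $j$. Then there are compressions $X^{(i)}$ of $X$ to subspaces of dimensions $i=1,\dots,n$, and convex weights $c_i$, such that every word $w$ satisfies*

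$$\Big|\operatorname{tr}(\rho\,w(X))-\sum_ic_i\operatorname{Tr}w(X^{(i)})\Big|\le\binom{|w|}2\theta .$$

*Proof.* Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Let $P_i$ project onto the first $i$ basis vectors and put $c_i=i(\lambda_i-\lambda_{i+1})$. Then $\rho=\sum_i(c_i/i)P_i$, so $\sum_i c_i=1$. For $A=X_j$, the Cauchy-Schwarz inequality gives

$$\sum_i\frac{c_i}i\|P_i^\perp AP_i\|_F^2=\frac12\sum_{a,b}|\lambda_a-\lambda_b||A_{ab}|^2\le\frac\theta2\Big(\sum_{a,b}2(\lambda_a+\lambda_b)|A_{ab}|^2\Big)^{1/2}\le\theta. \tag{3.1}$$

Write $w(X)=A_1\cdots A_m$ and $P=P_i$. Insert $P+P^\perp$ between consecutive factors, and group the terms by the first and last occurrence of $P^\perp$. This yields

$$|\operatorname{tr}(Pw(X))-\operatorname{tr}w(X^{(i)})|\le\sum_{a<b}\|P^\perp A_aP\|_F\|P^\perp A_bP\|_F .$$

Multiply by $c_i/i$, sum over $i$, and apply Cauchy-Schwarz and (3.1). □

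**Lemma 3.2.** *Let $X_1,\dots,X_g,R_1,\dots,R_g$ be symmetric contractions on $\mathbb R^n$ and $v$ a unit vector such that, for all $i,j$,*

$$R_jv=X_jv,\qquad R_j^2v=X_j^2v,\qquad\|[X_i,R_j]\|\le2\varepsilon . \tag{3.2}$$

*Put $\kappa=\varepsilon(1+\log n)^2$. Then there are compressions $X^{(i)}$ of $X$ and convex weights $c_i$ such that every word $w$ satisfies*

$$\Big|\langle w(X)v,v\rangle-\sum_ic_i\operatorname{Tr}w(X^{(i)})\Big|\le\Big(4g+\frac{|w|}2\Big)^2\kappa^{1/5}.$$

*Proof.* The case $\kappa>1$ is trivial, and the case $\kappa=0$ follows from the others by compactness. So let $0<\kappa\le1$.

Put $\Delta=\sum_j\operatorname{ad}_{X_j}^2$ and $\rho_t=e^{-t\Delta}(vv^\intercal)$. Each map $\exp(-t\operatorname{ad}_{X_j}^2)$ is a Gaussian average of conjugations by the unitaries $e^{isX_j}$. By the Lie product formula, $e^{-t\Delta}$ is positive, unital, trace preserving and contractive in operator norm.

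*The moments drift slowly.* Let $m=|w|$ and $F_t=e^{-t\Delta}(w(X))$. With $C=[X_i,R_j]$ we have

$$[\operatorname{ad}_{X_i}^2,\operatorname{ad}_{R_j}]=\operatorname{ad}_{X_i}\operatorname{ad}_C+\operatorname{ad}_C\operatorname{ad}_{X_i}.$$

So $[\Delta,\operatorname{ad}_{R_j}]$ has norm at most $16g\varepsilon$. Since $\|[R_j,F_0]\|\le2m\varepsilon$, Duhamel's formula gives $\|[R_j,F_t]\|\le2\varepsilon(m+8gt)$.

By (3.2), $\Delta\rho_0=\sum_j\operatorname{ad}_{R_j}^2\rho_0$. Therefore

$$\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(\rho_tw(X))=-\operatorname{tr}\big((\Delta\rho_0)F_t\big)=-\sum_j\operatorname{tr}\big(\rho_0[R_j,[R_j,F_t]]\big).$$

Integrating, we obtain

$$|\operatorname{tr}(\rho_tw(X))-\langle w(X)v,v\rangle|\le4g\varepsilon(mt+4gt^2). \tag{3.3}$$

*The state becomes almost central.* Let $\sigma_t=(1-\delta)\rho_t+\delta I/n$ with $0<\delta<1$, and denote its eigenvalues by $\lambda_a$. In an eigenbasis,

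$$-\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(\sigma_t\log\sigma_t)=\sum_{j,a,b}(\lambda_a-\lambda_b)(\log\lambda_a-\log\lambda_b)(X_j)_{ab}^2\ge4\sum_j\|[X_j,\sigma_t^{1/2}]\|_F^2,$$

because $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. The entropy lies in $[0,\log n]$. Integrate over $[0,t_0]$ and let $\delta\to0$. This gives $t\le t_0$ with

$$\sum_j\|[X_j,\rho_t^{1/2}]\|_F^2\le\frac{\log n}{4t_0}.$$

Take $t_0=(1+\log n)\kappa^{-2/5}\ge1$, so that $\varepsilon t_0\le\varepsilon t_0^2=\kappa^{1/5}$. Lemma 3.1 applies to $\rho_t$ with $\theta=\kappa^{1/5}/2$. Together with (3.3), the total error is at most $(4gm+16g^2+m^2/4)\kappa^{1/5}$. □

**Theorem 3.3.** *Let $K$ be feasible of order $d+1$. There are compressions $X^{(i)}$ of $\mathcal X^K$ and convex weights $c_i$ such that*

$$\Big|\varphi_K(w)-\sum_ic_i\operatorname{Tr}w(X^{(i)})\Big|\le\Big(4g+\frac{|w|}2\Big)^2\Big(\varepsilon(K)\,(1+\log\operatorname{rk}H)^2\Big)^{1/5}$$

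*for all words $w$ of length at most $2d+1$.*

*Proof.* Combine Lemma 2.1, Lemma 3.2 and (2.2). □

The compressions are contractions, so they are admissible in (1.1). Note also that $\operatorname{rk}H\le(g+1)^d$.

## 4. Almost invariant subspaces from groups

The lower bound requires subspaces of dimension $e^{O(N)}$ that are invariant up to $O(1/N)$ under both left and right multiplication. In this section we build them for a group whose trace has no matrix approximations.

Every group $\Lambda$ below comes with a finite symmetric generating set $S\ni1$ and its word length $|\cdot|$. Implied constants may depend on the groups, but never on $N$.

### 4.1. Models

By a **tracial algebra** we mean a finite direct sum of matrix algebras over real group rings. It carries the usual involution and a trace $\tau$ that is a positive multiple of the canonical trace on each summand. Its Hilbert space completion is $L^2\mathcal A$.

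A **model** is a tracial algebra $\mathcal A$ with contractions $(a_s)_{s\in S}$ such that $a_{s^{-1}}=a_s^\intercal$. No other relations are imposed. For example, $\mathbb R\Lambda$ is a model with $a_s=s$. Direct sums and tensor products of models are formed with $a_s\oplus a_s'$ and $a_s\otimes a_s'$.

For a bounded operator $T:L^2\mathcal A\to L^2\mathcal A'$, put

$$\partial T=\max_{s\in S}\ \sup_{\|\xi\|=1}\ \max\big\{\|T(a_s\xi)-a_s'T\xi\|,\ \|T(\xi a_s)-(T\xi)a_s'\|\big\}.$$

This seminorm satisfies the Leibniz inequality, $\partial T^*=\partial T$ and $\partial(T\otimes1)\le\partial T$. If $0\le T\le1$ and $\phi$ is smooth, then $\partial\phi(T)\le C_\phi\,\partial T$ by Fourier inversion.

The next lemma turns an almost invariant contraction into an almost invariant projection. Its gradual rotation goes back to Berg [Ber75] and Voiculescu [Voi91]. Here all the rotations happen simultaneously, which keeps the error at $O(1/N)$.

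**Lemma 4.1.** *Let $\mathcal A$ be a model. Let $0\le T\le1$ and a projection $E$ be finite rank operators on $L^2\mathcal A$ with $\operatorname{ran}(T-T^2)\subseteq\operatorname{ran}E$. Consider the model $\mathcal A\otimes\mathbb R^{2N+1}$ with elements $a_s\otimes\Sigma$, where $\Sigma e_j=(1-\frac j{2N})e_j$ for $0\le j\le2N$. Its Hilbert space carries a projection $P$ whose range contains $\ker(1-T)\otimes e_0$, and*

$$\partial P=O(\partial T+\partial E+1/N),\qquad\operatorname{rk}P\le(2N+1)(\operatorname{rk}T+\operatorname{rk}E).$$

*Proof.* Fix smooth real functions on $[0,1]$ with

$$\phi_0^2+\phi_1^2+\phi_2^2=1,\qquad\phi_0\phi_2=0,\qquad\phi_0(1)=\phi_2(0)=1.$$

For $i=0,1,2$ define isometries $I_i:\mathbb R^N\to\mathbb R^{2N+1}$ by $I_ie_j=e_{2j+i}$ for $0\le j<N$. Since $I_0^\intercal I_1=I_1^\intercal I_2=0$, the operator $U=\sum_i\phi_i(T)\otimes I_i$ is an isometry. Since $\|[\Sigma,I_iI_{i'}^\intercal]\|\le1/N$, we have $\partial(UU^*)=O(\partial T+1/N)$.

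Let $\Pi$ project onto the span of $e_2,e_4,\dots,e_{2N-2}$, and let $T_0$ project onto $\ker T$. Set

$$P=UU^*-(1-E)\otimes\Pi-T_0\otimes e_{2N}e_{2N}^\intercal .$$

The projection $UU^*$ acts as $1\otimes(e_0e_0^\intercal+\Pi)$ over $\ker(1-T)$, and as $1\otimes(\Pi+e_{2N}e_{2N}^\intercal)$ over $\ker T$. By hypothesis, $\ker E\subseteq\ker T\oplus\ker(1-T)$. So the two subtracted projections lie below $UU^*$, and they are orthogonal to each other. Hence $P$ is a projection.

It fixes $\ker(1-T)\otimes e_0$. It vanishes on $(\ker T\cap\ker E)\otimes\mathbb R^{2N+1}$, which gives the rank bound. Finally, the first subtracted term has $\partial\le\partial E$ because $\Pi$ commutes with $\Sigma$. The second has $\partial=0$ because $\Sigma e_{2N}=0$. □

### 4.2. Confinable groups

Call $\Lambda$ **confinable** if for all large $N$ there are a model $\mathcal A$, an isometry $W:\ell^2\Lambda\to L^2\mathcal A$ and a projection $E$ on $L^2\mathcal A$ such that

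$$\partial W,\ \partial E=O(1/N),\qquad\operatorname{rk}E=e^{O(N)},\qquad W\lambda\in\operatorname{ran}E\ \text{ for }|\lambda|\le N .$$

The trivial group is confinable. To obtain further examples we cut long group elements into a left and a right half.

Let $r:\Lambda\to G$ be a homomorphism that maps generators to generators. We say that $r$ **has cuts** if for all large $N$ there are a $\Lambda$-set $\Omega$ and unit vectors $\mu_\lambda\in\ell^2\Omega$, indexed by $N\le|\lambda|\le6N$, with the following properties.

(C1) The union $\Omega_0$ of their supports has $e^{O(N)}$ points.

(C2) For $s\in S$, the norms $\|\mu_{s\lambda}-s\mu_\lambda\|$ and $\|\mu_{\lambda s}-\mu_\lambda\|$ are $O(1/N)$ whenever they are defined.

(C3) No nontrivial element of $\ker r$ of length at most $13N$ fixes a point of $\Omega_0$.

This is a quantitative, relative form of the condition behind the Akemann-Ostrand property; compare [BrO08, Chapter 15].

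**Proposition 4.2.** *If $G$ is confinable and $r:\Lambda\to G$ has cuts, then $\Lambda$ is confinable.*

*Proof.* The set $\Omega_1=\{\lambda\omega:|\lambda|\le7N,\ \omega\in\Omega_0\}$ has $e^{O(N)}$ points. Let $\mathcal B$ be the algebra of matrices indexed by $\Omega_1$, with trace $\operatorname{tr}$. Let $b_s\in\mathcal B$ be the compression of translation by $s$. In the model $\mathbb RG\otimes\mathcal B$, with elements $a_s=r(s)\otimes b_s$, consider the unit vectors

$$\xi_\lambda=r(\lambda)\otimes\sum_\omega\mu_\lambda(\omega)\,e_{\omega,\lambda^{-1}\omega}.$$

For $|\lambda|\le6N$ let $Z_\lambda$ be the span of the vectors $r(\lambda)\otimes e_{\omega,\lambda^{-1}\omega}$ with $\omega\in S\Omega_0$. These spaces are mutually orthogonal. Indeed, suppose $Z_\lambda$ and $Z_{\lambda'}$ share a basis vector. Then some $s^{-1}\lambda'\lambda^{-1}s\in\ker r$ fixes a point of $\Omega_0$, so $\lambda=\lambda'$ by (C3).

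For $N<|\lambda|<6N$ we have

$$a_s\xi_\lambda,\ \xi_{s\lambda}\in Z_{s\lambda},\qquad\xi_\lambda a_s,\ \xi_{\lambda s}\in Z_{\lambda s}.$$

By (C2), the two vectors in each pair differ by $O(1/N)$.

Choose an $O(1/N)$-Lipschitz function $\alpha$ that equals $\pi/2$ on $[3N,4N]$ and vanishes outside $[2N,5N]$. Define

$$W_0\lambda=\cos\alpha(|\lambda|)\,\lambda\ \oplus\ \sin\alpha(|\lambda|)\,\xi_\lambda .$$

This is an isometry. For a fixed generator and a fixed side, its intertwining errors on the basis vectors $\lambda$ are mutually orthogonal and have norm $O(1/N)$. Hence $\partial W_0=O(1/N)$.

Let $\mathcal A_G,W_G,E_G$ witness the confinability of $G$ at scale $4N$, and regard $\mathcal A_G$ as a model for $\Lambda$ through $r$. Work in the model $\mathbb R\Lambda\oplus(\mathcal A_G\otimes\mathcal B)$ and put

$$W_1=\big(1\oplus(W_G\otimes1)\big)W_0,\qquad E=0\oplus(E_G\otimes1),\qquad T=W_1\chi W_1^*.$$

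Here $\chi$ multiplies by the function of $|\lambda|$ that equals $1$ up to $3N$, equals $0$ from $4N$ on, and is linear in between. All three operators have $\partial=O(1/N)$, and $E$ and $T$ have rank $e^{O(N)}$.

The range of $T-T^2$ is spanned by the vectors $W_1\lambda$ with $3N<|\lambda|<4N$, and these lie in $\operatorname{ran}E$. So Lemma 4.1 applies. The isometry $\xi\mapsto W_1\xi\otimes e_0$ and the projection $P$ have the required properties. □

The following lemma uses perturbed endpoints, as in Tu's proof of property A for hyperbolic spaces [Tu01].

**Lemma 4.3.** *Let $G$ be hyperbolic and $M$ large. For $h\in G$ with $|h|\ge M$ there are unit vectors $\mu_h^M\in\ell^2G$, supported in the ball of radius $M$, that satisfy (C2) with $O(1/M)$ in place of $O(1/N)$. Consequently $G$ is confinable.*

*Proof.* Suppose geodesic triangles are $\delta$-thin. For $x,x',y\in G$, let $\beta(x,x';y)$ be the least value of $\operatorname{dist}(x,u)+\operatorname{dist}(x',u')$ over all $u,u'\in G$ joined by a geodesic through $y$. For $\operatorname{dist}(x,x')\ge M$ define

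$$\nu_{x,x'}(y)=\Big(\frac M8-\beta(x,x';y)-\Big|\operatorname{dist}(x,y)-\frac M2\Big|\Big)_+ .$$

This is equivariant under left translation. It changes by at most $2$ at each point when $x$ or $x'$ moves to a neighbor. The points on a geodesic $[x,x']$ show that $\|\nu_{x,x'}\|^2\ge cM^3$ for some $c>0$.

Let $y$ be in the support, and choose $u,u'$ attaining $\beta$. Then $y$ is at distance more than $M/4>2\delta$ from both $[u,x]$ and $[x',u']$. Quadrilaterals are $2\delta$-thin, so $y$ is within $2\delta$ of $[x,x']$. Also $\operatorname{dist}(x,y)<M$. The support therefore has $O(M)$ points, and moving an endpoint changes $\nu_{x,x'}$ by $O(\sqrt M)$ in norm.

Thus $\mu^M_h=\nu_{1,h}/\|\nu_{1,h}\|$ is as required. Taking $\Omega=G$ and $M=N$ shows that $G\to1$ has cuts, so Proposition 4.2 applies. □

### 4.3. A confinable group that is not hyperlinear

A finitely generated group is *hyperlinear* if it maps into the unitary group of a tracial matrix ultraproduct $\mathbf M=\prod_{\mathcal U}M_{k_n}(\mathbb C)$ so that all nontrivial elements have trace zero. Equivalently, the $*$-moments of its generators under the canonical trace are limits of convex combinations of normalized traces of uniformly bounded matrix tuples. We need two results from the literature.

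**Theorem 4.4** ([ALT26, Theorem B and Corollary C], building on [Tho26]). *If $\Gamma$ has property (T) and $\sigma:\Gamma\to U(\mathbf M)$ is a homomorphism, then $\sigma(\Gamma)'\cap\mathbf M=\prod_{\mathcal U}A_n$ for unital $*$-subalgebras $A_n\subseteq M_{k_n}(\mathbb C)$. Moreover, there is a finitely generated group that is not hyperlinear.*

**Theorem 4.5** ([BO08, Corollary 1.2], applied to a hyperbolic Kazhdan group). *Every finitely presented group has the form $G/\Gamma$, where $G$ is hyperbolic and the normal subgroup $\Gamma$ has property (T).*

Hyperlinearity passes to limits of marked groups, so some finitely presented group $Q$ is not hyperlinear. Write $Q=G/\Gamma$ as in Theorem 4.5, with quotient map $h\mapsto\bar h$. Let $D=Q*\langle t\rangle$, where $t$ has infinite order. Define

$$\Lambda\le G\times D$$

to be generated by $(1,t^{\pm1})$ and the pairs $(s,\bar s)$, where $s$ ranges over the generators of $G$.

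For $\lambda=(h,w)\in\Lambda$, the retraction $D\to Q$ that kills $t$ sends $w$ to $\bar h$. We also have

$$\max(|h|,|w|)\le|\lambda|\le|h|+2|w|. \tag{4.1}$$

For the upper bound, lift a shortest word for $w$ to an element $(h',w)$ with $|h'|\le|w|$. Then multiply by $(h'^{-1}h,1)$, whose length is at most $|h|+|w|$.

**Proposition 4.6.** *The group $\Lambda$ is confinable.*

*Proof.* By Lemma 4.3 and Proposition 4.2, it suffices to find cuts for $r(h,w)=h$. Let $M=\lfloor N/100\rfloor$, and let $\lambda=(h,w)$ satisfy $N\le|\lambda|\le6N$. We treat two overlapping cases and then interpolate.

*Case $|h|\ge M$.* The group $F=\ker r$ embeds in $\ker(D\to Q)$, which is free on the elements $qtq^{-1}$, $q\in Q$. We first find a normal subgroup $F'$ of $F$, of index $e^{O(N)}$, containing no nontrivial element of $\Lambda$-length at most $15N$. The argument is a standard one; compare [Bou10].

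There are $e^{O(N)}$ elements to avoid, each a product of at most $15N$ basis elements and their inverses. Number the basis elements that occur. Send the $i$th one to $A^iA^\intercal A^{-i}$, where $A=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, and send all others to $I$. Since $A$ and $A^\intercal$ generate a free group freely, each element to be avoided goes to a matrix $C\ne I$ with entries of size $e^{O(N^2)}$. Pick one nonzero entry of each $C-I$ and multiply these integers. The logarithm of the modulus of the product is at most $e^{O(N)}$. By Chebyshev's estimate, some prime $p\le e^{O(N)}$ does not divide it. Let $F'$ be the kernel of the resulting map $F\to SL_2(\mathbb F_p)$.

The map $\Lambda/F'\to G$ is equivariant, with fibers of size $[F:F']$. Let $\mu_\lambda'$ be the normalized pullback of $\mu_h^M$. Then (C1) and (C2) hold. A point in the support has stabilizer $\gamma F'\gamma^{-1}$ with $|\gamma|\le M$, which gives (C3).

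*Case $|h|\le2M$.* By (4.1), $|w|\ge49M$. Consider pairs $x,x'\in D$ at distance $L\ge49M$ such that the image of $x^{-1}x'$ in $Q$ has length at most $2M$.

Every $t$-edge disconnects the Cayley graph of $D$, so all geodesics from $x$ to $x'$ use the same $t$-edges. Call the endpoints of these edges *marks*. The *position* of a mark is its distance from $x$. A maximal $t$-free segment of length $a$ is a geodesic in a coset of $Q$. Projecting to $Q$ gives $a\le(L-a)+2M$, that is,

$$a\le L/2+M. \tag{4.2}$$

In particular, marks exist. For $j\in\mathbb Z$, let $v_j$ be the mark whose position is nearest to $j$, with ties broken towards $x$. Define

$$\omega_j=\big(v_j,\ j-\operatorname{dist}(x,v_j)\big)\in D\times\mathbb Z,\qquad\nu_{x,x'}=\sum_j\big(M-|j-L/2|\big)_+\,\delta_{\omega_j}.$$

This is equivariant for the action of $D$ on the first factor. The points $\omega_j$ are distinct, so $\|\nu_{x,x'}\|^2\ge cM^3$.

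Now move $x$ or $x'$ to a neighbor, staying within the pairs considered. Marks can appear or disappear only within distance $1$ of that endpoint. The positions of the other marks shift by a common $b\in\{-1,0,1\}$.

Let $|j-L/2|\le M+1$. By (4.2), the position of $v_j$ is within $L/4+M$ of $j$, whether $j$ lies in an interior segment or in an end segment. Both ends are at distance at least $L/2-M-1$ from $j$, which is larger by more than $9M$. So the new $\omega_{j+b}$ equals the old $\omega_j$, and its coefficient changes by at most $1/2$. Hence $\nu_{x,x'}$ changes by $O(\sqrt M)$ in norm.

Therefore $\mu''_\lambda=\nu_{1,w}/\|\nu_{1,w}\|$ satisfies (C2). Both coordinates of a point in its support have size $O(N)$, which gives (C1). Condition (C3) holds because $F$ acts freely on $D\times\mathbb Z$.

*Interpolation.* Let $\Omega=(\Lambda/F')\sqcup(D\times\mathbb Z)$. Choose an $O(1/N)$-Lipschitz function $\alpha$ that equals $0$ up to $M+1$ and $\pi/2$ from $2M-1$ on. Then

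$$\mu_\lambda=\sin\alpha(|h|)\,\mu'_\lambda\oplus\cos\alpha(|h|)\,\mu_\lambda''$$

satisfies (C1)–(C3). □

**Proposition 4.7.** *The group $\Lambda$ is not hyperlinear.*

*Proof.* Identify $G$ with $\{(h,\bar h)\}$ and $t$ with $(1,t)$. Then $t$ commutes with $\Gamma$. For $h\in G\setminus\Gamma$, the conjugates $t^iht^{-i}$ are distinct. Suppose that $\sigma:\Lambda\to U(\mathbf M)$ witnesses hyperlinearity. We show that $Q$ is then hyperlinear.

By Theorem 4.4, $\sigma(\Gamma)'\cap\mathbf M=\prod_{\mathcal U}A_n$. This algebra is normalized by $\sigma(G)$. For a unitary $v\in M_{k_n}(\mathbb C)$, let $p_v$ be the rank one projection onto $v$ in the Hilbert space $L^2(M_{k_n}(\mathbb C),\operatorname{Tr})$. For a unital $*$-subalgebra $A$, put $\rho(A)=\int_{U(A)}p_v\,\mathrm dv$. All limits below are taken along $\mathcal U$.

Let $h\in G$, let $u_n$ be any unitaries representing $\sigma(h)$, and put $B_n=u_nA_nu_n^*$. The algebras $A_n$ and $B_n$ have the same ultraproduct, and unitaries in it lift to unitaries. So the Hausdorff distance $\delta_n$ between $U(A_n)$ and $U(B_n)$ in the $2$-norm tends to $0$. By invariance of Haar measure,

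$$\int_{U(A_n)}\int_{U(B_n)}p_{vv'}\,\mathrm dv'\,\mathrm dv$$

is within $2\delta_n$ in trace norm of both $\rho(A_n)$ and $\rho(B_n)$. Now $\rho(B_n)$ is the conjugate of $\rho(A_n)$ by the unitary operator $\operatorname{Ad}u_n$. The Powers-Størmer inequality gives

$$\|[\operatorname{Ad}u_n,\rho(A_n)^{1/2}]\|_F^2\le4\delta_n\to0. \tag{4.3}$$

Let $\mathbb E_n(u)=\int_{U(A_n)}v^*uv\,\mathrm dv$, the orthogonal projection onto $A_n'$. Then

$$\operatorname{tr}\big(\rho(A_n)\operatorname{Ad}u_n\big)=\|\mathbb E_n(u_n)\|_2^2. \tag{4.4}$$

If $h\in\Gamma$, then $\sigma(h)$ commutes with $\prod_{\mathcal U}A_n$. So $u_n$ asymptotically commutes with $U(A_n)$, uniformly, and (4.4) tends to $1$.

If $h\notin\Gamma$, represent $\sigma(t)$ by $v_n\in U(A_n)$. For every $k$,

$$\mathbb E_n(u_n)=\mathbb E_n\Big(\frac1k\sum_{i=1}^kv_n^iu_nv_n^{-i}\Big).$$

The $k$ summands are asymptotically orthonormal. So the limit of (4.4) is at most $1/k$ for every $k$, and hence is $0$.

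Choose representatives $u_{s,n}$ of the generators of $G$. By (4.3), Lemma 3.1 applies to the real and imaginary parts of the operators $\operatorname{Ad}u_{s,n}$, with $\theta\to0$. By (4.4), the resulting convex combinations of matrix traces converge to the canonical trace of $G/\Gamma=Q$. This contradicts the choice of $Q$. □

## 5. Failure at the threshold

In this section we turn the almost invariant subspaces into Hankel matrices in a fixed number of variables.

### 5.1. Symmetric tuples

To a model $\mathcal A$ we associate the $k=|S|+1$ symmetric contractions

$$\begin{pmatrix}0&a_s\\a_s^\intercal&0\end{pmatrix}\quad(s\in S),\qquad\begin{pmatrix}1&0\\0&-1\end{pmatrix}. \tag{5.1}$$

For the model $\mathbb R\Lambda$, call this tuple $X^0$. It generates $\mathcal M_0=M_2(\mathbb R\Lambda)$, whose normalized trace we denote by $\tau_0$.

**Lemma 5.1.** *Let $\Lambda$ be confinable and $N$ large. There are a tracial algebra $(\mathcal M_1,\tau_1)$, a $k$-tuple $X^1$ of symmetric contractions in $\mathcal M_1$, and a subspace $V=V^\intercal$ of $\mathcal M_0\oplus\mathcal M_1$ such that*

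1. *$\dim V=e^{O(N)}$;*
2. *$w(X^0)\oplus0\in V$ for all words $w$ of length at most $N$;*
3. *$\operatorname{dist}\big((X_j^0\oplus X_j^1)v,V\big)\le O(1/N)\|v\|$ for $v\in V$, in the $L^2$ norm.*

*Proof.* Take $\mathcal A,W,E$ from the definition of confinability. Write $J$ for the involutions, which interchange left and right multiplication. On the model $M_2(\mathcal A)$, with elements $a_s\otimes1$ and trace $\tau\otimes\operatorname{tr}$, define

$$W'\xi=\frac1{\sqrt2}\big(W\xi\otimes e_{12}+JWJ\xi\otimes e_{21}\big).$$

Let $E'$ act as $E$ on the $(1,2)$ entry, as $JEJ$ on the $(2,1)$ entry, and as $0$ on the diagonal. Then $W'$ and $E'$ again witness confinability, and they commute with $J$. The operator

$$U=\begin{pmatrix}0&W'^*\\W'&1-W'W'^*\end{pmatrix}$$

on $\ell^2\Lambda\oplus L^2M_2(\mathcal A)$ is orthogonal, commutes with $J$, and has $\partial U=O(1/N)$. So $V_0=U(0\oplus\operatorname{ran}E')$ is $J$-invariant and contains $\lambda\oplus0$ for $|\lambda|\le N$. Its projection has $\partial=O(1/N)$.

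Complete these group elements to a basis of $V_0$ by symmetric and antisymmetric vectors. After an arbitrarily small perturbation of the added vectors that keeps their symmetry, $V_0$ lies in the algebra $\mathbb R\Lambda\oplus M_2(\mathcal A)$. Now take $V=M_2(V_0)$ and the tuples (5.1). □

### 5.2. Realization by Hankel matrices

It remains to make the polynomials of degree at most $d$ span essentially a multiple of $V$. We add variables so that certain words, called addresses, list a spanning set. A direct summand of small norm absorbs all other words.

**Proposition 5.2.** *Let $\Lambda$ be confinable and $c>0$. There is $g\ge k$ such that for all large $d$ some feasible $K$ of order $d+1$ in $g$ variables satisfies*

$$\varepsilon(K)\le c/d^2,\qquad|\varphi_K(w)-\tau_0(w(X^0))|\le1/d$$

*for all words $w$ in $x_1,\dots,x_k$ of length at most $2d+2$. It is the Hankel matrix of a tuple of contractions in a tracial von Neumann algebra.*

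*Proof.* Put $\eta=\sqrt c/(2d)$. Apply Lemma 5.1 with $N$ a fixed integer multiple of $d$, so large that the constant in (3) is at most $\eta$. Let $l=\lfloor(d-1)/4\rfloor$. There is an integer $q$, independent of $d$, such that $m=q^l\ge2\dim V$.

*Addresses.* Let $\Theta$ be the cyclic shift of tensor factors on $\mathbb R^m=(\mathbb R^q)^{\otimes l}$. Every matrix unit of $M_m=M_m(\mathbb R)$ is a product of $l$ of the $q^2$ matrices $(e_{ab}\otimes I)\Theta$. By a classical theorem of Frobenius, every real square matrix is a product of two real symmetric matrices. Let $Y_1,\dots,Y_{2q^2+2}$ consist of such factors of these $q^2$ matrices, together with two copies of $I$.

Introduce a variable $y_i$ for each $Y_i$, and one more variable $z$. Thus $g=k+2q^2+3$. Call a word *alternating* if no two consecutive letters are equal. For every length at least $2l$, each matrix unit is the value at $Y$ of an alternating word of that length.

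An **address** is an alternating word of length $d$ in the $y_i$ and $z$ that contains $z$ exactly once. Reversals of addresses are addresses. Since $V=V^\intercal$ and $m\geq2\dim V$, there is a symmetric $Z=Z^0\oplus Z^1\in V\otimes M_m$ whose entries include a basis of $V$. As $d-1\ge4l$, the values of the addresses at $(1\otimes Y,Z)$ span exactly $V\otimes M_m$.

*The absorbing summand.* Let $w$ be a word of length at most $d$ in the $g$ variables that is not an address. Label the edges of the path $0,1,\dots,|w|$ by the letters of $w$. Assign to each variable $\eta/2$ times the adjacency matrix of the edges with its label. Let $B$ be the direct sum of these tuples over all such $w$, and $\mathcal N$ the full matrix algebra containing it. Each matrix in $B$ has norm at most $\eta$.

Every address vanishes at $B$. Indeed, a walk that reads an alternating word cannot backtrack. So an address could be read on the path of $w$ only if it were $w$ or $w^\intercal$.

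The values at $B$ of the other words of length at most $d$ are linearly independent. To see this, let $w$ be a longest word occurring in a nontrivial linear combination. Only $w$ contributes to the entry $(0,|w|)$ of its own block.

*The Hankel matrix.* For small $\zeta>0$, consider the following symmetric contractions in $(\mathcal M_0\otimes M_m)\oplus(\mathcal M_1\otimes M_m)\oplus\mathcal N$:

$$x_j\mapsto(X^0_j\otimes I,\ X_j^1\otimes I,\ B_{x_j}),\qquad y_i\mapsto(\zeta\otimes Y_i,\ \zeta\otimes Y_i,\ B_{y_i}),\qquad z\mapsto(\zeta^2Z^0,\ \zeta Z^1,\ B_z).$$

Give the three summands the traces $\tau_0\otimes\operatorname{Tr}$, $\zeta^2\tau_1\otimes\operatorname{Tr}$ and $\frac1{4d}\operatorname{Tr}$, and normalize their sum. Let $K$ be the resulting Hankel matrix of order $d+1$. It is feasible. For small $\zeta$ the last two summands have total mass at most $1/(2d)$, which gives the moment estimate.

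To bound $\varepsilon(K)$, multiply the middle component by $\zeta$. This commutes with left multiplication. Up to a scalar, it identifies $\mathcal K$ isometrically with a subspace of a Hilbert space that does not depend on $\zeta$. Let $\mathcal H_\zeta$ be the image of $\mathcal H$.

The image of an address is $\zeta^{d+1}$ times its value at $(1\otimes Y,Z)$, with zero third component. Hence $\mathcal H_\zeta\supseteq V\otimes M_m$. Let $w$ be any other word of length at most $d$. As $\zeta\to0$, its image tends to $(w(X^0)\otimes I,0,w(B))$ if $w$ involves only $x_1,\dots,x_k$, and to $(0,0,w(B))$ otherwise. By Lemma 5.1(2), modulo $V\otimes M_m$ these limits are the linearly independent vectors $(0,0,w(B))$.

So the projection onto $\mathcal H_\zeta$ converges in norm to the projection onto

$$\mathcal H_0=(V\otimes M_m)\oplus\operatorname{span}\{w(B):|w|\le d\}.$$

The left multiplication operators also converge in norm. Their limits are $\big((X_j^0\oplus X_j^1)\otimes I\big)\oplus B_{x_j}$, $0\oplus B_{y_i}$ and $0\oplus B_z$. Each limit sends every unit vector of $\mathcal H_0$ to within $\eta$ of $\mathcal H_0$. Therefore $\limsup_{\zeta\to0}\varepsilon(K)\le\eta^2<c/d^2$. □

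### 5.3. Trace polynomial optimization

**Theorem 5.3.** *There is a symmetric nc polynomial $f$ with $\operatorname{Tr}_{\min}(f)\ge1$ and the following property. For every $c>0$ there is $g$ such that, for all large $d$, some feasible tracial Hankel matrix $K$ of order $d+1$ in $g$ variables satisfies*

$$\varepsilon(K)\le\frac c{d^2}\qquad\text{and}\qquad\varphi_K(f)\le0 .$$

*Moreover, $K$ has feasible extensions of every order.*

*Proof.* Let $\Lambda$ be the group of Subsection 4.3. Let $\mathcal C$ be the pointwise closed convex hull of the functionals $p\mapsto\operatorname{Tr}p(A)$, where $A$ ranges over $k$-tuples of symmetric matrix contractions.

The functional $p\mapsto\tau_0(p(X^0))$ is not in $\mathcal C$. Otherwise $\Lambda$ would be hyperlinear, because each $s\otimes I_2$ is a polynomial in $X^0$. This is excluded by Proposition 4.7.

By the Hahn-Banach theorem, evaluation at some polynomial separates this functional strictly from $\mathcal C$. After symmetrization and an affine change we obtain $f$ with $\operatorname{Tr}_{\min}(f)\ge1$ and $\tau_0(f(X^0))=-1$. Now apply Propositions 4.6 and 5.2. □

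Let $f^{(d)}_\varepsilon$ be the infimum of $\varphi_K(f)$ over all feasible $K$ of order $d+1$ in $g$ variables with $\varepsilon(K)\le\varepsilon$.

**Corollary 5.4.** *For a sequence $\varepsilon_d\ge0$, the following are equivalent:*

1. *$f^{(d)}_{\varepsilon_d}\to\operatorname{Tr}_{\min}(f)$ for every $g$ and every symmetric nc polynomial $f$ in $g$ variables;*
2. *$d^2\varepsilon_d\to0$.*

*Proof.* The Hankel matrices of a fixed matrix tuple are eventually flat. So the upper limit in (1) is always at most $\operatorname{Tr}_{\min}(f)$. If (2) holds, then Theorem 3.3 and $\operatorname{rk}H\le(g+1)^d$ give the reverse bound for the lower limit. If (2) fails, then $\varepsilon_d\ge c/d^2$ infinitely often for some $c>0$, and Theorem 5.3 contradicts (1). □

The same examples show that the factor $(1+\log\operatorname{rk}H)^2$ in Theorem 3.3 cannot be replaced by any function that is $o(\log^2\operatorname{rk}H)$. This stays true if the fifth root is replaced by an arbitrary modulus of continuity, and compressions by arbitrary tuples of symmetric contractions.

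**Corollary 5.5.** *Let $f$ be as in Theorem 5.3. Let $n(\varepsilon)$ be the least dimension in which there are symmetric contractions $X_j,R_j$ and a unit vector $v$ that satisfy (3.2) and $\langle f(X)v,v\rangle\le0$. Then*

$$\log n(\varepsilon)=\Theta(\varepsilon^{-1/2})\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Since $\operatorname{Tr}_{\min}(f)\ge1$, Lemma 3.2 bounds $\varepsilon(1+\log n(\varepsilon))^2$ away from zero. For the upper bound, apply Theorem 5.3 with $c=1$ and $d=\lceil\varepsilon^{-1/2}\rceil$, followed by Lemma 2.1 and (2.2). □

For methods that compress the GNS tuple, the threshold appears already in an elementary problem.

**Example 5.6.** Let $f=3-x_1^2-x_2^2-x_3^2$, so that $\operatorname{Tr}_{\min}(f)=0$. Let $\Lambda$ be the free product of three groups of order two, generated by $s_1,s_2,s_3$. It is hyperbolic, and hence confinable by Lemma 4.3. Let $x_j$ be the variable that (5.1) attaches to $s_j$. Proposition 5.2 gives feasible matrices in a fixed number of variables with

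$$\varepsilon(K)\le d^{-2},\qquad\varphi_K(f)\le3/d .$$

Nevertheless, every compression $A$ of every multiple $\mathcal X^K\otimes I$ satisfies

$$\operatorname{Tr}f(A)\ge3-2\sqrt2 .$$

To see this, note that Proposition 4.2 is applied here with trivial $G$ and $\Omega=\Lambda$. So left multiplication by $(x_1,x_2,x_3)$ is a direct sum of two kinds of triples. One comes from $B$ and has norm $O(1/d)$. The others are compressions of multiples of $\big(s_j\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\big)_j$, each scaled by a number in $[0,1]$.

On $\ell^2\Lambda\otimes\ell^2\Lambda$, the operator $\sum_js_j\otimes s_j$ is a direct sum of adjacency operators of the $3$-regular tree. Its norm is $2\sqrt2$. Hence $\|\sum_jA_j\otimes A_j\|\le2\sqrt2$ for large $d$. Evaluating at the normalization of $\sum_ie_i\otimes e_i$ gives $\sum_j\operatorname{Tr}A_j^2\le2\sqrt2$.

## 6. Conclusions

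On the nc polydisc, tracial extraction needs neither irreducibility nor a nearby flat matrix. In contrast to the eigenvalue case, however, the flatness tolerance must shrink with the order. A relative defect $o(d^{-2})$ suffices, and $O(d^{-2})$ does not suffice for any method.

Three points remain open. First, by (2.3) the upper bound also holds with $\|K-K^\flat\|/\sigma_{\min}(H)$ in place of $\varepsilon(K)$, but our lower bound is proved only for $\varepsilon(K)$. Second, the matrices in Theorem 5.3 are feasible, and we do not claim that they are optimal for the relaxation. Third, we do not know the best exponent in place of $1/5$ in Theorem 3.3.
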